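# Local and global consistency beyond difference constraints: a dichotomy and applications to Horn constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a fixed level of local consistency guarantees global consistency for languages over the reals that consist of the weak and strict difference constraints together with semialgebraic relations of arity at most $r$. Either constraints on at most $(2r)^7$ variables always suffice, or some networks with $n$ variables need $2^{\Omega(n)}$ constraints, each on $\Omega(n)$ variables. The second case occurs exactly when the language can express a certain contradiction among three bounds. We make the criterion explicit when the added relations are topologically closed, and when they form a finite set of Horn linear constraints. For such Horn languages, global consistency and variable elimination are either achievable in polynomial time or require exponentially many constraints. We also answer a question of Koubarakis by showing that global consistency cannot be enforced in polynomial time in the Ord-Horn subclass of Allen's algebra.

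*Keywords:* Global consistency; Variable elimination; Difference constraints; Horn constraints; Temporal reasoning

## 1. Introduction

A set of constraints is globally consistent if each of its partial solutions extends to a solution. Such a set can be solved without backtracking [8], and variables can be eliminated from it by deleting the constraints that mention them. For difference constraints $x-y\le c$, the basic language of metric temporal reasoning, it is enough to record the implied constraints on pairs of variables [6]. Strong 5-consistency is enough when disequations $x-y\ne c$ are added [11].

Koubarakis [12] and Jonsson and Bäckström [10] introduced *Horn constraints*, the disjunctions of linear disequations and at most one linear inequality, and showed that their consistency problem is in PTIME. Among semilinear extensions of linear programming, this is the limit of tractability unless P = NP [5]. Variable elimination and global consistency are less well understood. The bounds given for them in [12] are doubly exponential. That paper also proves that no fixed level of local consistency suffices for the Ord-Horn subclass $\mathscr H$ of [14], and asks whether global consistency can nevertheless be enforced there in PTIME.

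The underlying question is which extensions of difference constraints keep the passage from local to global consistency. Over finite domains this property is characterized by near-unanimity operations [1, 7, 9] and is decidable [2]. There is an analogous characterization for $\omega$-categorical languages [4], and Wrona [17] classified the purely qualitative Ord-Horn languages. Difference constraints are not $\omega$-categorical. For their extensions we know only of individual examples and sufficient conditions, such as those in [9, 11, 15].

We obtain the following results. In the first three, weak and strict difference constraints are always available.

- We prove a dichotomy for all languages of semialgebraic relations of bounded arity $r$. These include arbitrary Boolean combinations of linear or polynomial constraints. If the language has no obstruction of one simple kind (Definition 2.4), then strong $((2r)^7+1)$-consistency guarantees global consistency (Theorem 5.1). Otherwise the required level is linear in the number of variables, and both global consistency and variable elimination need exponentially many constraints (Theorem 3.1).
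- For topologically closed relations, the first case holds exactly when the language is preserved by one of three order statistics (Theorem 5.2).
- We classify the finite sets of Horn constraints (Theorem 6.1). In every case without the obstruction we enforce global consistency, and eliminate any number of variables, in PTIME (Theorem 6.2).
- We answer the question about $\mathscr H$ negatively (Theorem 7.1).

The general upper bound concerns the arity of the required constraints. We prove a bound on running time only for finite sets of Horn constraints. The lower bounds are unconditional and concern explicit sets of constraints.

Our lower bounds abstract the chain in [12, Theorem 7.2]. The density argument in the upper bound extends the independence of disequations found by Lassez and McAloon [13].

Section 2 gives the definitions and Section 3 the lower bounds. Sections 4 and 5 prove the upper bound. Sections 6 and 7 treat Horn constraints and $\mathscr H$, and Section 8 lists open problems.

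## 2. Preliminaries

Variables range over $\mathbb R$. A *bound* is a *lower* bound $x\ge a$ or $x>a$, or an *upper* bound $x\le a$ or $x<a$. Bounds using $<$ or $>$ are *strict*, and the others are *weak*. A *difference constraint* is a bound or has the form $x-y\le a$ or $x-y<a$. Constants are real, except in statements about running time, where they are rationals written in binary.

**Definition 2.1.** A *language* $\Gamma$ is a set of semialgebraic relations of arity at most $r$, where $r\ge2$. A *network* is a finite conjunction of difference constraints and relations of $\Gamma$ applied to variables. Its solution set is denoted by $Sol(\cdot)$. A relation is *definable* if it is a projection of the solution set of a network.

We regard a conjunction of definable relations as a network, by giving each relation its own auxiliary variables.

**Definition 2.2.** Let $C(Y)$ consist of the constraints in $C$ whose variables lie in $Y$. The set $C$ is *strong $k$-consistent* if, whenever $|Y|<k$ and $x$ is another variable, every solution of $C(Y)$ extends to a solution of $C(Y\cup\{x\})$. It is *globally consistent* if this holds for all $k$.

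**Definition 2.3.** A *conflict* of a network $C$ is an inclusion-minimal finite set $N$ of bounds such that $C\wedge N$ is inconsistent. A strict bound in $N$ is *sharp* if replacing it by its weak version restores consistency. Two bounds, in the same conflict or in different conflicts, *match* if one is a lower bound, the other is an upper bound, and either both are strict or at least one is sharp.

A conflict mentioned without a network is a conflict of some network over $\Gamma$. A conflict can be *restricted* to any subset by moving its other bounds into the network. Restriction preserves sharpness.

**Definition 2.4.** $\Gamma$ is *wild* if some conflict with at least three bounds contains two matching bounds. Otherwise it is *tame*.

By restriction, it is enough to consider conflicts with exactly three bounds.

**Example 2.1.** The Horn constraint $p\ne0\vee x\le y$ has the conflict $\{x>0,\ y<0,\ p\ge0,\ p\le0\}$, so every language containing it is wild. The constraint $x\ne y$ has the conflict $\{x\ge0,\ x\le0,\ y\ge0,\ y\le0\}$, in which no bounds match.

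We use two facts about semialgebraic sets: they are closed under projection, and each is a finite union of locally closed sets [3].

**Lemma 2.1.** *Finitely many dense semialgebraic subsets of a nonempty semialgebraic set $T$ have a common point.*

**Proof.** The complement in $T$ of each subset is a finite union of locally closed sets with empty interior in $T$. Such sets are nowhere dense in $T$, so finitely many of them cannot cover $T$. □

The substitution $x\mapsto-x$ exchanges lower and upper bounds and preserves the class of difference constraints. All appeals to symmetry refer to it.

## 3. Lower bounds for wild languages

The following construction, which we call *joining*, is used throughout the paper.

**Lemma 3.1.** *Let $N,N'$ be conflicts of networks $C,C'$ on disjoint variables, and suppose that $\sigma\in N$ matches $\sigma'\in N'$. There is a difference constraint $\delta$ such that $(N\setminus\{\sigma\})\cup(N'\setminus\{\sigma'\})$ is a conflict of $C\wedge C'\wedge\delta$. Sharp bounds remain sharp.*

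**Proof.** Let $\sigma$ be a lower bound on $x$ and $\sigma'$ an upper bound on $y$. Put $S=Sol(C\wedge(N\setminus\{\sigma\}))$ and $S'=Sol(C'\wedge(N'\setminus\{\sigma'\}))$. The numbers $a=\sup_Sx$ and $b=\inf_{S'}y$ are finite. Let $\delta$ be $x-a\ge y-b$, made strict if both $a$ and $b$ are attained. No member of $S\times S'$ satisfies $\delta$.

We claim that every solution $s$ of $C\wedge\sigma$ satisfies $\delta$ together with some member of $S'$. We have $s_x\ge a$, and the claim is clear if $s_x>a$. If $s_x=a$, then $\sigma$ is $x\ge a$. Thus $a$ is not attained, and $\delta$ is weak. Since $\sigma$ is weak, $\sigma'$ is sharp, so $b$ is attained. This proves the claim. The same holds with the two networks exchanged.

Deleting a bound of $N\setminus\{\sigma\}$, or weakening a sharp one, makes $C\wedge N$ consistent. The resulting solution satisfies $\sigma$, so the claim applies to it. The same argument for $N'$ completes the proof. □

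In particular, joining with a two-element conflict replaces one bound by another and leaves the size unchanged.

A *minimal failure* is a valuation of some of the variables that does not extend to a solution, although each of its proper restrictions does.

**Lemma 3.2.** *If $C$ has a minimal failure on $Y$, then every globally consistent set equivalent to $C$ has a constraint whose set of variables is exactly $Y$.*

**Proof.** By global consistency, the failure violates a constraint with variables in $Y$. Its proper restrictions extend to solutions and therefore violate none. □

**Theorem 3.1.** *Let $\Gamma$ be wild. For every $m$ there is a network with $O(m)$ variables and constraints such that:*

1. *every equivalent globally consistent set has at least $2^m$ constraints with $m$ variables each, whatever the form of its constraints;*
2. *one of its projections cannot be defined by fewer than $2^m$ disjunctions of linear inequalities (weak or strict) and linear disequations.*

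**Proof.** Take a conflict witnessing wildness and join $m$ copies in a row along the matching bounds. After restriction, we have a network of size $O(m)$ with a conflict $\{\sigma_1,\dots,\sigma_m\}$. Let $t^i$ be a solution satisfying all these bounds except $\sigma_i$.

If $\sigma_i$ is $x\sim a$, add new variables $p_i,p_i'$ with the constraints $x-p_i\sim a$ and $x-p_i'\sim a$. Choose one variable from each pair and give it the value $0$. This valuation does not extend to a solution. If its $i$th variable is omitted, it extends by means of $t^i$. Thus there are minimal failures on $2^m$ different sets, and Lemma 3.2 gives (1).

For (2), project onto the new variables. Choose $M_i$ such that $t^i$ satisfies the two new constraints for $\sigma_i$ when $p_i=p_i'=M_i$. This number is negative for a lower bound and positive for an upper bound. Complete each failure by giving the unchosen variable of pair $i$ the value $2M_i$. These $2^m$ points lie outside the projection. The midpoint of two points that differ in pair $i$ lies inside it, as witnessed by $t^i$. The set violating a disjunction is convex, so each valid disjunction excludes at most one of the points. □

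Enforcing strong $m$-consistency adds only constraints with fewer than $m$ variables. Hence a wild language needs a level of local consistency that is linear in the number of variables.

**Remark 3.1.** If $\Gamma$ is defined by linear constraints with rational coefficients, these networks can be given rational constants of polynomial length. The existence of constants for the initial conflict is a sentence of linear arithmetic, so it has a rational witness. Each join adds one constant, obtained from the values of two linear programs of size $O(m)$ whose matrix entries come from a fixed finite set. By Cramer's rule, a join multiplies the common denominator and the largest magnitude of the constants by at most $2^{\mathrm{poly}(m)}$.

## 4. Propagating bounds

In this section and the next, $\Gamma$ is tame unless stated otherwise.

A *box* $B$ is a set with at most one lower and one upper bound on each variable. It assigns an interval $B_v$ to each variable $v$. A bound $\nu$ is *compatible* with $B$ if $B\wedge\nu$ is consistent.

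**Definition 4.1.** A consistent box $B$ is *stable* for $C$ if $C$ is consistent with every set formed from at most $2r$ bounds of $B$ and at most one further bound compatible with $B$.

We show that propagation reaches a stable box after a fixed number of rounds.

**Lemma 4.1.** *Let $P$ be a finite set of bounds such that every subset of size at most $(2r)^7$ is consistent with $C$. Then some box stable for $C$ implies $P$.*

**Proof.** Let $B_0$ consist of the strongest bounds in $P$. For each variable and direction, let $B_{i+1}$ contain the strongest bound, if any, implied by $C$ together with at most $2r$ bounds of $B_i$. Then $B_{i+1}$ implies $B_i$, and each bound of $B_i$ follows from $C$ and at most $(2r)^i$ members of $P$. For $i\le6$, any $2r$ bounds of $B_i$ are therefore consistent with $C$, so $B_0,\dots,B_7$ are well defined. If $B_7=B_6$, this box is stable. We assume $B_7\ne B_6$ and derive a contradiction.

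A *change at step $i$* is a bound $\sigma\in B_i\setminus B_{i-1}$. We give it a kind and a *test* $\sigma^\perp$. The table covers lower bounds, and upper bounds are symmetric.

| Kind | Change $\sigma$ | Test $\sigma^\perp$ |
|---|---|---|
| 1 | $x\ge a$ | $x<a$ |
| 2 | $x>a$, where $(x\ge a)\notin B_{i-1}$ | $x<a$ |
| 3 | $x>a$, where $(x\ge a)\in B_{i-1}$ | $x\le a$ |

The test contradicts $\sigma$, but does not contradict the bound that $\sigma$ replaces.

*Claim.* For each change $\sigma$ at a step $i\ge2$, there are a change $\tau$ at step $i-1$ and a conflict of size at least three containing $\tau$ and $\sigma^\perp$. In this conflict, $\sigma^\perp$ is sharp if $\sigma$ has kind 1, and $\tau$ is sharp if $\tau$ has kind 3.

Consider the sets of at most $2r$ bounds from $B_{i-1}\cup B_{i-2}$ that are inconsistent with $C\wedge\sigma^\perp$. Such sets exist by the definition of $\sigma$. Choose one, $N$, with as few bounds outside $B_{i-2}$ as possible, and subject to this inclusion-minimal. Since $C\wedge N$ is consistent, $N\cup\{\sigma^\perp\}$ is a conflict.

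Any $2r$ bounds of $B_{i-2}$ are consistent with $C\wedge\sigma^\perp$, for otherwise the bound replaced by $\sigma$ would contradict $\sigma^\perp$. Hence $N$ contains a change $\tau$ at step $i-1$. Moreover $N\ne\{\tau\}$, because $\tau$ follows from $C$ and at most $2r$ bounds of $B_{i-2}$. If $\tau$ has kind 3, its weak version is in $B_{i-2}$, so $\tau$ is sharp by the choice of $N$. If $\sigma$ has kind 1 and $\sigma^\perp$ were not sharp, $C\wedge N$ would imply the strict version of $\sigma$, contrary to the definition of $B_i$. This proves the claim.

Starting at step 7, we obtain changes $\sigma_7,\dots,\sigma_1$ and conflicts $N_h$ containing $\sigma_{h-1}$ and $\sigma_h^\perp$. For each of the three kinds, $\sigma_h^\perp\in N_h$ matches $\sigma_h\in N_{h+1}$. There are six combinations of kind and direction, so some $\sigma_i$ and $\sigma_j$ with $i<j$ agree in both. Joining disjoint copies of $N_{i+1},\dots,N_j$ gives a conflict of size at least three in which $\sigma_i$ matches $\sigma_j^\perp$. This contradicts tameness. □

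## 5. From local to global consistency

It remains to find a solution in a stable box. We fix some variables, and show that each constraint holds on a dense subset of a common set of valuations of the others. There are two cases.

**Lemma 5.1.** *Suppose that some conflict contains two strict lower bounds and some conflict contains two strict upper bounds. If $B$ is stable for $C$, then $C\wedge B$ is consistent.*

**Proof.** Restrict the two given conflicts to those pairs. Joining with them reverses the direction of any strict bound. By tameness, a conflict of size at least three therefore contains at most one strict bound. We distinguish two subcases.

(a) No conflict contains two strict bounds of which at least one is sharp. Call a bound *heavy* if it is strict.

(b) Some two-element conflict consists of a sharp bound and another strict bound. By symmetry, the sharp bound is a lower bound. Joining with this conflict replaces any upper bound by a strict bound. Call a bound *heavy* if it is strict or is an upper bound.

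Call all other bounds *light*. In both subcases a conflict of size at least three has at most one heavy bound. Consequently, a conflict of heavy bounds has size at most two, and a conflict containing a light bound has at most one heavy bound.

We next construct a set $F$ of variables, values $u_v\in B_v$ for $v\in F$, and a set $H$ of heavy bounds with these properties:

- $C\wedge H$ is consistent, and each member of $H$ is compatible with $B$;
- $H$ implies the bounds of $B$ on variables outside $F$;
- for $v\in F$, each of $v\ge u_v$ and $v\le u_v$ belongs to $H$ or is a light bound of $B$.

In (a), let $F$ consist of the variables for which $B_v$ is a single point $u_v$. Let $H$ consist of the strict versions of the bounds of $B$ on the other variables. A conflict of $C$ inside $H$ would have at most two members, and by stability exactly two. Neither is sharp, so one can be replaced by its version in $B$ without restoring consistency. This contradicts stability.

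In (b), the heavy bounds of $B$ contain no conflict of $C$, since such a conflict would have size at most two. Let $s$ be a solution of $C$ satisfying them, and put them in $H$. Consider each weak lower bound $v\ge a$ of $B$. If $s_v\le a$, put $v$ in $F$, set $u_v=a$, and add $v\le a$ to $H$. Otherwise add $v>a$ to $H$; this is compatible with $B$ because $s_v\in B_v$. The solution $s$ satisfies $H$.

Let $V$ be the set of variables outside $F$, and let $T$ be the projection of $Sol(C\wedge H)$ onto $V$. For a constraint $c$ of $C$, put
$$T_c=\{t\in T:(u,t)\text{ satisfies }c\}.$$
We show that $T_c$ is dense in $T$. Let $U$ be a set of strict bounds describing an open box around a point of $T$. Each member of $U$ is compatible with $B$. Let $L$ consist of the light bounds of $B$ on the variables of $c$ that lie in $F$, so that $|L|\le2r$.

A conflict of $C$ inside $H\cup U\cup L$ would contain a light bound, and hence at most one heavy bound. Stability excludes this. A solution of $C\wedge H\wedge U\wedge L$ agrees with $u$ on the variables of $c$ in $F$, so it gives a point of $T_c$ satisfying $U$.

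By Lemma 2.1 the sets $T_c$ have a common point. Together with $u$, it solves $C\wedge B$. □

**Lemma 5.2.** *Suppose that no conflict contains two strict upper bounds. If $B$ is stable for $C$, then $C\wedge B$ is consistent.*

**Proof.** Let $a_v=\inf B_v$, which may be $-\infty$. We will put each variable either at $a_v$ or slightly above it.

*Step 1: choosing the fixed variables.* We partition the variables into $F$ and $V$. Put $v$ in $F$ if $B_v=\{a_v\}$, and in $V$ if $a_v\notin B_v$. The remaining variables are *undecided*. Once they have been placed, call the following bounds *selected*:

- $v\ge a_v$ and $v\le a_v$, for $v\in F$;
- $v>a_v$ (if $a_v$ is finite) and all $v<b$ with $b>a_v$, for $v\in V$.

Each is compatible with $B$. We claim that the undecided variables can be placed so that

$(*)$ every set of at most $2r+1$ selected bounds is consistent with $C$.

Suppose a placement violates $(*)$. Among the conflicts of $C$ with at most $2r+1$ bounds, each selected or in $B$, choose $N$ with as few bounds outside $B$ as possible. Call those bounds *critical*. By stability there are at least two. A critical lower bound has the form $v>a_v$ with $v$ undecided. It is sharp, since its weak version belongs to $B$.

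If no conflict contains two upper bounds, place all undecided variables in $F$. All critical bounds are then upper bounds, so $N$ cannot exist.

Otherwise there is a conflict $N_1$ consisting of two upper bounds. Then no conflict contains both a sharp lower bound and a strict upper bound. Indeed, joining such a pair to each member of $N_1$ would give two strict upper bounds.

If, in addition, no conflict contains two sharp lower bounds, place all undecided variables in $V$. Every critical bound is then a sharp lower bound or a strict upper bound. No two of these can occur together, so again $N$ cannot exist.

Finally, suppose that there is also a conflict $N_2$ consisting of two sharp lower bounds. Take any solution $s$ of $C$, and place an undecided $v$ in $V$ exactly when $s_v>a_v$. Joining with $N_2$ turns an upper bound into a sharp lower bound, and joining with $N_1$ turns a sharp lower bound into an upper bound. Thus two critical bounds of $N$ can be turned into a matching pair, and tameness gives $|N|=2$. Neither is a strict upper bound, since the other is, or can be turned into, a sharp lower bound. Both therefore have the form $v>a_v$ or $v\le a_v$ with $v$ undecided. But then $s$ satisfies $N$. This proves $(*)$.

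*Step 2: choosing the other values.* For $x,y\in V$, possibly equal, consider the definable relation
$$M_{xy}=\{(p,q):\ s_x\ge p\text{ and }s_y\le q\text{ for some }s\in Sol(C)\}.$$
Let $T_0$ consist of the $t\in\mathbb R^V$ with $(t_x,t_y)\in M_{xy}$ for all $x,y$. It contains the restriction to $V$ of every solution of $C$. Each $M_{xy}$ is preserved by decreasing $p$ and by increasing $q$, so $T_0$ is closed under coordinatewise minimum and maximum.

For each constraint $c$, use $(*)$ to choose $s^c\in Sol(C)$ such that, on the variables of $c$, we have $s^c_v=a_v$ for $v\in F$ and $s^c_v>a_v$ for $v\in V$. For $v\in V$, choose $b_v>a_v$ such that $(a_v,b_v)\subseteq B_v$ and $b_v\le s^c_v$ whenever $v$ occurs in $c$. Put
$$T=T_0\cap\prod_{v\in V}(a_v,b_v).$$
By $(*)$ there are solutions $s^{xy}$ with $s^{xy}_x>a_x$ and $s^{xy}_y<b_y$. The restriction of $\max_x\min_y s^{xy}$ to $V$ lies in $T$, so $T$ is nonempty. (If $V$ is empty, $T$ consists of the empty valuation.)

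Fix $c$ and $t\in T$. Let $U$ be a set of strict bounds describing an open box around $t$ inside $\prod(a_v,b_v)$. Let $L$ consist of the weak bounds fixing each variable $v\in F$ of $c$ at $a_v$. Let $C'$ be the conjunction of $T_0$ and $c$. Every solution of $C$ gives a solution of $C'$. Suppose that $U\cup L$ contains a conflict $N$ of $C'$. It has at most one upper bound from $U$, which leaves three possibilities.

- $N$ has no upper bound from $U$. Use $\max(t,s^c)$ on $V$ and $s^c$ on $F$. This valuation agrees with $s^c$ on the variables of $c$, and satisfies $C'\wedge N$.
- $N$ has an upper bound but no lower bound from $U$. Then $N$ consists of at most $2r+1$ selected bounds, contrary to $(*)$.
- $N$ has a lower bound on $x$ and an upper bound on $y$, both from $U$. They match, so $N$ has no other members. The solution witnessing $(t_x,t_y)\in M_{xy}$ satisfies them.

Each possibility is contradictory. Hence the points of $T$ that satisfy $c$, with $v=a_v$ for $v\in F$, are dense in $T$. Lemma 2.1 gives a solution of $C\wedge B$. □

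**Theorem 5.1.** *Let $\Gamma$ be tame and $k=(2r)^7$.*

1. *Every conflict has at most $k$ bounds.*
2. *The projections of a network onto its sets of at most $k$ variables form an equivalent globally consistent set.*
3. *A finite set of definable constraints that contains the projections of its members and is strong $(k+1)$-consistent is globally consistent.*

**Proof.** A conflict $P$ of $C$ with more than $k$ bounds would satisfy the hypothesis of Lemma 4.1. One of Lemma 5.1, Lemma 5.2 and the symmetric form of Lemma 5.2 applies, and gives a solution of $C\wedge P$. This proves (1). A valuation is a conjunction of weak bounds, so (2) follows.

For (3), let $D$ be such a set, let $u$ solve $D(Y)$, and let $x\notin Y$. Take the constraints of $D(Y\cup\{x\})$ that contain $x$, and give each its own copies of the other variables. If $u$ does not extend to $x$, then by (1) the values of at most $k$ copies already make this conjunction inconsistent. Let $Y'$ be the set of their originals. The restriction of $u$ to $Y'$ extends to a solution of $D(Y'\cup\{x\})$. This set contains the projection of each of our constraints onto its variables in $Y'\cup\{x\}$. We can therefore complete the valuation separately in each copied constraint, a contradiction. □

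Theorems 3.1 and 5.1 together give the dichotomy. For closed relations it takes a particularly simple form.

**Theorem 5.2.** *A language of topologically closed relations is tame if and only if one of the following operations, applied coordinatewise, preserves all its relations: the median of three numbers, the second smallest of $r+1$ numbers, or the second largest of $r+1$ numbers.*

**Proof.** Sufficiency is the usual near-unanimity argument [9]. Each operation preserves difference constraints, and its value satisfies any bound that all but one of its arguments satisfy. If a conflict had at least as many bounds as the operation has arguments, applying the operation to solutions that omit different bounds would satisfy the whole conflict. Conflicts thus have bounded size, which is impossible for a wild language by Lemma 3.1.

Conversely, let the language be tame. Every point outside a closed relation $R$ satisfies a conflict of $R$ made of strict bounds. If all such conflicts have size at most two, the median preserves every relation: when the median of three tuples satisfies two bounds, one of the tuples does too.

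Otherwise one such conflict has at least three bounds. By tameness and symmetry, all are lower bounds. Joining now excludes any conflict with two strict upper bounds. A conflict of strict bounds for a nonempty $R$ therefore consists of at most $r$ lower bounds, or of one upper bound and at most one lower bound. If the second smallest of $r+1$ numbers satisfies a lower bound, at least $r$ of the numbers do. If it satisfies an upper bound, at least two do. In either case, if the resulting tuple satisfies the conflict, so does one of the $r+1$ arguments. Hence the operation preserves $R$. □

## 6. Global consistency of Horn constraints

Let $\Gamma$ now be a finite set of Horn constraints with rational coefficients. After discarding trivial constraints, each member has one of three forms:

- an inequality $\sum a_ix_i\le b$, with all $a_i\ne0$;
- a negative constraint $\neg E$, where $E$ is a system of linear equations;
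- an *implication* $E\to g\le0$, where $Sol(E)$ is a nonempty proper affine subspace on which the affine function $g$ is not constant.

We treat a strict difference constraint as a weak one together with a negative constraint. Using equal copies of variables, we may assume that no constraint of a network repeats a variable.

**Definition 6.1.** The inequalities of $\Gamma$ are *simple* if one of the following holds.

(a) Each has at most two variables.

(b) Each has only positive coefficients, or at most one coefficient of each sign.

(c) Each has only negative coefficients, or at most one coefficient of each sign.

**Definition 6.2.** A *system* is a network of inequalities of $\Gamma$ and weak difference constraints. Let $G$ be the set of finite nonzero slopes of plane segments that are projections of systems. A nonzero vector is *rigid* if all ratios of its nonzero entries lie in $G$. An implication $E\to g\le0$ is *safe* if every rigid vector parallel to $Sol(E)$ along which $g$ varies is nonzero at every variable of $E$.

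**Example 6.1.** If the only inequalities are difference constraints, then $G=\{1\}$, and the rigid vectors are the nonzero multiples of nonzero 0–1 vectors. The constraint $x\ne y\vee x\le0$ is safe. The constraint $x\ne y\vee x\le z$ is not, as the unit vector of $z$ shows.

We need two lemmas about systems. Case (c) is symmetric to (b) and is omitted from their proofs. The polyhedral facts we use can be found in [16].

**Lemma 6.1.** *Suppose that the inequalities are simple. Every projection of a consistent system is defined by polynomially many inequalities with at most $r$ variables each. For fixed $\Gamma$, these can be computed in PTIME.*

**Proof.** Let the system have $n$ variables, and project onto $X$. By Farkas' lemma, the projection is defined by the nonnegative combinations of rows that cancel all other variables and have minimal support. Fix such a combination, and let $Z$ be the set of eliminated variables in its rows. There are at most $|Z|+1$ rows. We may assume that $Z\ne\emptyset$, in which case each row meets $Z$.

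Suppose that every row has at most two variables. The rows with two variables in $Z$ form a connected graph on $Z$, by minimality. Hence at most two rows meet $X$. If two do, the graph is a tree. Since every member of $Z$ occurs in at least two rows, the rows then form a path. Thus the combination has at most one variable or results from substitution along a simple path.

Otherwise we are in case (b), and some row $\rho$ has only positive coefficients. Each $z\in Z$ needs a row in which its coefficient is negative. The rows other than $\rho$ therefore correspond bijectively to $Z$, and the row of $z$ has the form $z\ge\lambda z'+c$ or $z\ge c$. Starting at a variable of $\rho$, follow the arrows $z\to z'$. Either we reach $X$ along a simple path, or we never reach it. Cancellation determines the multipliers on the paths to $X$. So the resulting left-hand side comes from $\rho$ by substituting along those paths and dropping the variables that never reach $X$.

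In all cases the left-hand side is, up to a positive factor, a sum of at most $r$ terms $\pm\lambda v$. Here $\lambda$ is a product of $O(n)$ coefficients of $\Gamma$ and their inverses. Since $\Gamma$ is finite, there are polynomially many such expressions. Maximizing each by linear programming gives the projection. □

**Lemma 6.2.** *Suppose that the inequalities are simple. Let $I$ be a system and $P$ a set of weak bounds consistent with it. The affine hull $A$ of $Sol(I\wedge P)$ is a product of points, one for each constant variable, and of lines with rigid directions on disjoint groups of the other variables. The projection of $Sol(I)$ onto each group lies in the line of that group.*

**Proof.** Call a row tight if it holds with equality throughout $Sol(I\wedge P)$. These equalities define $A$. In case (b), the solution set is closed under minimum, so a tight row with only positive coefficients makes all its variables constant. Hence, in either case, a tight row with a nonconstant variable has exactly two variables, both nonconstant. This gives the product decomposition. Projecting onto two variables of a group shows that the direction of its line is rigid.

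Some combination of all tight rows, with positive multipliers, is $0\le0$. The rows on nonconstant variables share no variables with the others, so their part of the combination is also $0\le0$. None of these rows is a bound. They are therefore tight already in $I$. □

We record a consequence of the lemma and of Definition 6.2.

$(**)$ If $E\to g\le0$ is safe and $A\subseteq Sol(E)$, then $g$ varies along at most one line of the product, and the group of that line contains all variables of $E$.

**Theorem 6.1.** *A finite set of Horn constraints is tame if and only if its inequalities are simple and its implications are safe. In that case every conflict has at most $2r^2$ bounds.*

**Proof.** *Necessity.* At a point of its bounding hyperplane, an inequality has a conflict with a strict lower bound for each positive coefficient and a strict upper bound for each negative one. Thus an inequality with at least three variables and both signs makes the language wild. By joining, so does an inequality with at least three coefficients of one sign together with one having at least two of the other sign. If neither situation occurs, the inequalities are simple.

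Suppose that $E\to g\le0$ is unsafe. Let $d$ be a rigid vector witnessing this, with $d_w=0$ for a variable $w$ of $E$. Choose its sign so that $g$ increases along it, and choose $z\in Sol(E)$ with $g(z)=0$. Difference constraints allow us to translate and shorten segments. Hence a system can confine the variables in the support of $d$ to the segment $z+\theta d$, $|\theta|\le\varepsilon$, for some $\varepsilon>0$. Add the implication to this system.

Consider the weak bounds fixing its other variables at their values in $z$, together with one strict bound expressing $\theta>0$. These are inconsistent with the network. Consistency is restored by weakening the strict bound, or by deleting either bound on $w$. Any conflict among them thus contains a sharp bound and both bounds on $w$, so the language is wild.

*Sufficiency.* Let $I$ be the system of inequalities of a network $C$. Following the consistency algorithm of [12], whenever an implication has $Sol(I)\subseteq Sol(E)$, delete it and add $g\le0$ to $I$. By $(**)$, this inequality is equivalent on $Sol(I)$ to a bound, to true, or to false. So we can keep $I$ a system. We may assume that the final $I$ is consistent.

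Let $P$ be a set of weak bounds consistent with $I$, and let $A$ be as in Lemma 6.2. If a remaining implication has $A\subseteq Sol(E)$, then $g$ is constant on $A$. Otherwise $(**)$ and the last assertion of Lemma 6.2 would give $Sol(I)\subseteq Sol(E)$. Thus each remaining implication or negative constraint either fails on all of $A$, or fails only within a proper affine subspace of $A$. By Lemma 2.1,

$(***)$ $C\wedge P$ is inconsistent if and only if a remaining constraint fails on all of $A$.

Now let $P$ be a conflict of weak bounds. Replace the constant of each bound by a fresh variable, and apply Lemma 6.1. Projection onto the fresh variables shows that, if $I\wedge P$ is inconsistent, then $|P|\le r$. Otherwise, projection onto these variables and $x$ shows that any value forced on $x$ is forced by $I$ and at most $2r$ members of $P$.

Take the constraint given by $(***)$ and retain those members of $P$ for each of its constant variables. Its other variables stay on their lines by Lemma 6.2, so the constraint still fails. Hence $|P|\le2r^2$.

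Finally, any conflict can be made weak without changing its size. Choose a solution omitting each bound in turn, and tighten each strict bound to a weak one that the other chosen solutions still satisfy. All conflicts therefore have size at most $2r^2$, and $\Gamma$ is tame. □

Fig. 1 turns this proof into an algorithm.

```
Algorithm TameHorn
Input:  A network C over a fixed finite tame set of Horn constraints.
Output: An equivalent globally consistent set of Horn constraints.

Compute the final system I as in the proof of Theorem 6.1
If I is inconsistent then return "false"
For each set X of at most 2r^2 variables do
    Output inequalities defining the projection Q of Sol(I) onto X
    For each nonempty face F of Q do
        A := affine hull of the preimage of F in Sol(I)
        For each remaining implication or negative constraint c do
            If on A every linear form in c is a function of X then
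                Rewrite c on A as a constraint c' in the variables X
                Output "X is not in Aff(F), or c'"
```

Fig. 1. Enforcing global consistency.

**Theorem 6.2.** *Let $\Gamma$ be a fixed finite set of Horn constraints. If $\Gamma$ is tame, then for any network an equivalent globally consistent set of Horn constraints, and hence any projection, can be computed in PTIME. Otherwise both tasks require $2^{\Omega(n)}$ Horn constraints for some networks with $n$ variables and polynomial encoding length.*

**Proof.** The second assertion follows from Theorem 3.1 and Remark 3.1. For the first, we show that the Horn constraints output for $X$ define the projection of $C$ onto $X$.

A solution of $C$ whose restriction to $X$ lies in $\mathit{Aff}(F)$ projects into $F$. It therefore lies in $A$ and satisfies $c'$. So all output constraints are valid.

Conversely, suppose that $p\in Q$ does not extend to a solution. Let $F$ be the face containing $p$ in its relative interior. The fibre of $Sol(I)$ over $p$ meets the relative interior of the preimage of $F$, so its affine hull is $A\cap\{X=p\}$. By $(***)$, some remaining $c$ fails on this entire affine space. Its linear forms are then constant on this space, and hence on every fibre of $A$. The algorithm therefore outputs a constraint that $p$ violates.

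The bound in Theorem 6.1 now gives equivalence and global consistency. Each $Q$ has bounded dimension and, by Lemma 6.1, polynomially many defining inequalities. Its faces can thus be enumerated in PTIME. The bounds added to $I$ have polynomial length, since each is determined by linear algebra on the original constraints. All other steps use linear programming and Gaussian elimination. □

For example, Theorem 6.2 gives a PTIME algorithm for difference constraints combined with any fixed finite set of packing inequalities, such as $x+2y+z\le1$, and of disjunctions of linear disequations.

## 7. Global consistency in $\mathscr H$

The class $\mathscr H$ has no metric constraints, so Theorem 3.1 does not apply to it directly. Its last step, the duplication of variables, does apply to the chain in [12].

**Theorem 7.1.** *For every $m\ge1$ there is a set of $\mathscr H$-constraints on $3m+2$ interval variables such that every equivalent globally consistent set has at least $2^m$ constraints. Hence global consistency cannot be enforced in PTIME in $\mathscr H$.*

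**Proof.** Write $i^-$ and $i^+$ for the endpoints of an interval $i$. The relations $i^-\le j^-\vee i^+\ne j^+$ and $i^+=j^+$ belong to $\mathscr H$ [12, Section 7.2]. Take intervals $i_0,\dots,i_{m+1}$ and $j_h,k_h$ for $1\le h\le m$, with the constraints
$$i_h^-\le i_{h+1}^-\vee i_h^+\ne i_{h+1}^+\quad(0\le h\le m),\qquad i_h^+=j_h^+,\quad i_h^+=k_h^+\quad(1\le h\le m).$$
Set $i_0=(2,3)$ and $i_{m+1}=(1,3)$. Choose one variable from each pair $j_h,k_h$ and set it to $(0,3)$. In any extension to a solution all right endpoints would be $3$, which gives $2=i_0^-\le i_{m+1}^-=1$. So there is no such extension.

If $i_0$ is omitted from the valuation, set all $i_h$ to $(1,3)$. If $i_{m+1}$ is omitted, set them all to $(2,3)$. If the variable from pair $h$ is omitted, set $i_h=(2,4)$, the earlier intervals of the chain to $(2,3)$, and the later ones to $(1,3)$. In each case, giving every unassigned $j_l$ or $k_l$ the value of $i_l$ completes a solution.

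We have found minimal failures on $2^m$ different sets of variables. Lemma 3.2, whose proof holds over any domain, gives the result. □

## 8. Future research

Three questions remain.

- Does the PTIME bound of Theorem 6.2 hold for every finite tame language of semilinear relations? This requires a polynomial bound on the descriptions of the projections in Theorem 5.1.
- Is tameness decidable for finite semilinear languages? Even safety leads to linear equations whose unknowns range over the multiplicative group $G$.
- How far can the bound $(2r)^7$ be lowered? Conflicts have at most $r$ bounds for tame closed languages and at most $2r^2$ for finite tame sets of Horn constraints.

## References

[1] K.A. Baker, A.F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, Math. Z. 143 (1975) 165–174.

[2] L. Barto, Finitely related algebras in congruence distributive varieties have near unanimity terms, Canad. J. Math. 65 (2013) 3–21.

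[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] M. Bodirsky, V. Dalmau, Datalog and constraint satisfaction with infinite templates, J. Comput. System Sci. 79 (2013) 79–100.

[5] M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, Log. Methods Comput. Sci. 8 (4) (2012).

[6] R. Dechter, I. Meiri, J. Pearl, Temporal constraint networks, Artificial Intelligence 49 (1991) 61–95.

[7] T. Feder, M.Y. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory, SIAM J. Comput. 28 (1998) 57–104.

[8] E. Freuder, A sufficient condition for backtrack-free search, J. ACM 29 (1982) 24–32.

[9] P. Jeavons, D. Cohen, M.C. Cooper, Constraints, consistency and closure, Artificial Intelligence 101 (1998) 251–265.

[10] P. Jonsson, C. Bäckström, A unifying approach to temporal constraint reasoning, Artificial Intelligence 102 (1998) 143–155.

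[11] M. Koubarakis, From local to global consistency in temporal constraint networks, Theoret. Comput. Sci. 173 (1997) 89–112.

[12] M. Koubarakis, Tractable disjunctions of linear constraints: basic results and applications to temporal reasoning, Theoret. Comput. Sci. 266 (2001) 311–339.

[13] J.-L. Lassez, K. McAloon, A canonical form for generalized linear constraints, J. Symbolic Comput. 13 (1992) 1–24.

[14] B. Nebel, H.-J. Bürckert, Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra, J. ACM 42 (1995) 43–66.

[15] D. Sam-Haroud, B. Faltings, Consistency techniques for continuous constraints, Constraints 1 (1996) 85–118.

[16] A. Schrijver, Theory of Linear and Integer Programming, Wiley, New York, 1986.

[17] M. Wrona, Syntactically characterizing local-to-global consistency in ORD-Horn, in: Proc. CP 2012, Lecture Notes in Computer Science, vol. 7514, Springer, Berlin, 2012, pp. 704–719.
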